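# The Price of Privacy in Adaptive Experiment Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adaptive experiment should treat its participants well, estimate conditional average treatment effects (CATE) accurately, and keep individual records private. For $n$ participants and $M$ features, Li, Shi and Simchi-Levi (2024) state that an $(\varepsilon,1/n)$-private design attains the nonprivate trade-off between regret and estimation error once the regret budget exceeds $M\log n/\varepsilon$, provided arrivals are seasonal. We give a design with pure joint privacy that allows arbitrary arrivals and needs only a budget of order
$$M\Big(\log n+\min\Big\{\frac{\log n}{\varepsilon},\ \exp\big(\tilde O(\varepsilon^{-1/2})\big)\Big\}\Big).$$
For every fixed $\varepsilon$ and large $n$, it recovers the entire nonprivate Pareto curve with constants independent of $\varepsilon$. A lower bound of the same form shows that the exponent $1/2$ is correct. The least regret therefore changes from $M\log n$ to $M\log n/\varepsilon$ at $\varepsilon=(\log\log n)^{-2+o(1)}$. With stationary arrivals there is no such transition, and the least regret is of order $M(\log n+1/\varepsilon)$. We also determine the optimal estimation error, including its dependence on $\varepsilon$.

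## 1. Introduction

### 1.1 Background

Consider a clinical trial with two treatments and several types of patients. Giving a patient the inferior treatment costs welfare, but such assignments are needed to measure the treatment effect. Simchi-Levi and Wang (2023) quantified this conflict for one type of patient. Li, Shi and Simchi-Levi (2024), henceforth LSS, extended it to $M$ types: regret $R$ buys mean squared error of order $M/R$, and no better.

The main theorem of LSS adds privacy. Let $f_{\min}$ be the expected number of patients of the rarest type, and let $\alpha\in[0,1]$. Their Theorems 3 and 4 state that the design DP-ConSE is $(\varepsilon,1/n)$-private, with regret $O(MT)$ and error $O(1/T)$, where
$$T=\max\{f_{\min}^{1-\alpha},\ \log n/\varepsilon\}.$$
Without privacy the curve starts at regret $M\log n$. DP-ConSE thus loses the part of the curve that is best for the patients.

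***Question 1:*** *Is the factor $1/\varepsilon$ in the least regret necessary?*

The estimator of DP-ConSE also carries noise with variance of order $(\varepsilon T)^{-2}$. This is negligible for fixed $\varepsilon$, but it dominates $1/T$ when $T\ll\varepsilon^{-2}$.

***Question 2:*** *What is the best accuracy at a given regret when $\varepsilon$ is not treated as a constant?*

### 1.2 Problem Formulation

In period $t\le n$ a unit arrives with feature $x_t\in[M]$. The features are independent, with arbitrary unknown laws $P_t$. Point masses are allowed, so oblivious adversarial arrivals are included. Arrivals are *stationary* if $P_1=\dots=P_n$. Put $f_j=\sum_tP_t(j)$ and $f_{\min}=\min_jf_j$. The *seasonal* assumption of LSS requires $f_j/\sum_{t\le n/2}P_t(j)$ to lie between two constants larger than one, for every $j$.

Given the features, the reward pairs $(r_t(0),r_t(1))\in[0,1]^2$ are independent, and the law of each depends only on $x_t$. A design sees $x_t$, chooses an arm $a_t\in\{0,1\}$ and observes $r_t(a_t)$. At the end it publishes estimates $\hat\Delta_j$ of the effects $\Delta_j=\mathbb E[r_t(1)-r_t(0)\mid x_t=j]$. Its regret and error are
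$$\mathcal R=\sum_j|\Delta_j|\,\mathbb E\,\#\{t:x_t=j,\ a_t\text{ is inferior}\},\qquad \mathrm{err}=\max_j\mathbb E(\hat\Delta_j-\Delta_j)^2 .$$

**Definition 1.** A dataset is a sequence of records $(x_t,r_t(0),r_t(1))$. A design is *$(\varepsilon,\delta)$-private* if, for every $t$, all datasets $D,D'$ differing only in record $t$, and all events $E$,
$$\mathbb P_D\big((a_{-t},\hat\Delta)\in E\big)\le e^\varepsilon\,\mathbb P_{D'}\big((a_{-t},\hat\Delta)\in E\big)+\delta ,$$
where $a_{-t}$ lists the arms of all other units.

This is joint differential privacy (Kearns et al. 2014; Shariff and Sheffet 2018), applied to the arms and the estimates together. Definition 1 of LSS lists $a_t$ among the fields of a record. We follow the formulation in the same authors' later paper (Li, Shi and Simchi-Levi 2025, Definition 2), in which the design generates $a_t$ and the adversary does not see it. Our upper bounds rely on this.

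Throughout, $0<\varepsilon\le1$, $n$ exceeds an absolute constant, and $c,C$ denote positive absolute constants that may change from line to line. We write $x=e^{\pm\kappa}y$ for $e^{-\kappa}y\le x\le e^\kappa y$.

Like LSS, we discuss optimality for effects of constant size. Let $\mathcal E(f)$ be the class of instances with $f_{\min}\ge f$ and all $|\Delta_j|\ge1/4$. Let $\mathcal E^{\rm st}(f)$ be its stationary subclass. For lower bounds we assume
$$M\ge2,\qquad \frac M\varepsilon\le\sqrt n,\qquad \frac{\log n}{\varepsilon}\le f\le\frac n{4M},\qquad \delta\le\frac1n.\tag{1}$$

**Technical Difficulties and Our Contribution**

**1. Learning before arrivals can be counted.** A feature may first appear at any time. A private counter needs about $\log n/\varepsilon$ arrivals to notice it, and we must treat most of these units well. We construct a random sequence of arms that moves toward the better arm, although inserting a unit anywhere barely changes the probability of *any* pattern on the other units. The move takes $\exp(\tilde O(\varepsilon^{-1/2}))$ arrivals, whatever the horizon. This gives our main result, Theorem 4.

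**2. Showing that the exponential cost is necessary.** Usual lower bounds for counters observe the algorithm in every period. Here it can be observed only by sending it units, from which it also learns. We start with too few test units for learning, and then double their number repeatedly while following an event of small probability. This gives Theorem 3.

**3. Locating both ends of the Pareto curve.** The privacy term in the error is $(\varepsilon f_{\min})^{-2}$. It depends on the size of the population and not on the regret budget (Theorem 5).

| | LSS, as stated | This paper |
|---|---|---|
| Privacy | $(\varepsilon,1/n)$ | $(\varepsilon,0)$ |
| Arrivals | seasonal | arbitrary |
| Least regret, fixed $\varepsilon$ | $O(M\log n/\varepsilon)$ | $\Theta(M\log n)$ |
| Least regret, stationary arrivals | $O(M\log n/\varepsilon)$ | $\Theta(M(\log n+1/\varepsilon))$ |
| Lower bounds involving $\varepsilon$ | none | regret and error |

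### 1.3 Literature Review

**Adaptive experiment design.** Ma, Cai and Wei (2026) characterize the nonprivate trade-off between regret and confidence interval length. Li, Shi and Simchi-Levi (2025) treat privacy with i.i.d. covariates and Lipschitz rewards. Their rates suppress logarithmic factors, so they do not address Question 1.

**Private bandits.** When all arms are visible, regret of order $\log n/\varepsilon$ is necessary and attainable (Shariff and Sheffet 2018; Sajed and Sheffet 2019; Azize et al. 2025).

The closest work to ours is Luu (2026). It shows that under joint privacy a learner can explore on a hidden subsample while everyone else receives an incumbent arm. Without contexts, this attains the nonprivate coefficient of $\log n$ exactly when $\varepsilon\log n\to\infty$. That guarantee is asymptotic, and the finite-time bound stated alongside it has a privacy term of order $\log^2n/\varepsilon$. With private contexts, Luu determines the minimax regret up to logarithmic factors.

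Section 2 uses the same idea, which rests on amplification by subsampling (Balle, Barthe and Gaboardi 2018). Theorem 3 shows that the condition $\varepsilon\log n\to\infty$ is far from sufficient once private features arrive nonstationarily.

**Private counting.** Our counter is the sparse vector technique (Dwork et al. 2009). Cohen et al. (2024) prove that threshold monitoring requires $\Omega(\log n)$ events. Their argument offsets each factor $e^\varepsilon$ by halving a time interval, and we borrow this idea in the last step of the proof of Theorem 3. They also give a jointly private monitor using $O(\varepsilon^{-2}\log^2(1/\delta))$ events. That bound exceeds $\log n/\varepsilon$ at $\delta=1/n$ and gives nothing at $\delta=0$.

## 2. A Warm-up: Upper and Lower Bounds for Stationary Arrivals

We begin with the limits that apply even to stationary arrivals. All proofs are in the Appendix.

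**Theorem 1.** *Assume (1). For any $(\varepsilon,\delta)$-private design, the worst-case regret $\bar{\mathcal R}$ and worst-case error $\overline{\mathrm{err}}$ over $\mathcal E^{\rm st}(f)$ satisfy*
$$\bar{\mathcal R}\ge cM\Big(\log n+\frac1\varepsilon\Big),\qquad \overline{\mathrm{err}}\ge c\Big(\frac M{\bar{\mathcal R}}+\frac1f+\frac1{\varepsilon^2f^2}\Big).$$

To describe the design, let $\ell=\lceil16\log n\rceil$ and $\gamma=c_0\varepsilon$, where $c_0\le1/3$ is a small absolute constant. The *score* of unit $t$ is
$$z_t=(2a_t-1)(2r_t(a_t)-1)\in[-1,1].$$
If $a_t$ is a fair coin, the score has mean $\Delta_{x_t}$. Each $\mathrm{Lap}(b)$ below is a fresh Laplace variable of scale $b$.

> **Algorithm 1: Trial$(m,b)$**, for $1\le b\le1/\varepsilon$ and $m\ge b\ell$.
>
> 1. On opening, draw $\zeta\sim\mathrm{Lap}(b)$.
> 2. Give each enrolled unit a uniformly random arm. Let $Q$ be the number enrolled so far and $Z$ the sum of their scores.
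> 3. At the end of every period $t$, whether or not a unit was enrolled, close if $Q+\mathrm{Lap}(b)\ge2m+\zeta$ or $t=n$.
> 4. On closing, output $t$, $\tilde Q=Q+\mathrm{Lap}(b)$ and $\tilde Z=Z+\mathrm{Lap}(b)$.

The design runs a separate copy of the following procedure for each feature $j$. It takes a target sample size $m\ge\ell$ and a *start-up rule*, which is an online rule for assigning arms to a stream of units.

> **Algorithm 2: Hidden trials**
>
> 1. *Estimation.* In period 1 open Trial$(m,b)$ with $b=\min\{1/\varepsilon,\sqrt m,m/\ell\}$. From its output set $\hat\Delta_j=\tilde Z/\max\{\tilde Q,1\}$, clipped to $[-1,1]$.
> 2. *Learning.* Also from period 1, run Trial$(m_k,1)$ with $m_k=2^k\ell$ for $k=0,1,\dots$ in succession. When trial $k$ closes, arm $\mathbf 1\{\tilde Z>0\}$ becomes the *leader*. If $|\tilde Z|>3\sqrt{m_k\ell}$, open no further learning trial.
> 3. *Assignment.* For each unit with feature $j$, draw a secret $\xi_t$ uniformly from $[0,1]$.
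>    - If $\xi_t<\gamma b$ and the estimation trial is open, enroll the unit there.
>    - If $\xi_t>1-\gamma$ and a learning trial is open, enroll the unit there.
>    - Otherwise give it the leader. If there is no leader yet, pass it to the start-up rule.

**Definition 2.** A start-up rule is *$\kappa$-stable* if inserting one unit anywhere in any stream, with arbitrary rewards, multiplies the probability of each assignment of arms to the other units by $e^{\pm\kappa}$.

A trial with noise scale $b$ enrolls each unit with probability $\gamma b$. This makes the privacy cost $O(\gamma)$ for every $b$.

**Lemma 1.** *If the start-up rule is $C\gamma$-stable and $c_0$ is small enough, Algorithm 2 is $(\varepsilon,0)$-private.*

The next two lemmas hold for arbitrary arrivals.

**Lemma 2.** *If $f_j\ge\log n/\varepsilon$, then*
$$\mathbb E(\hat\Delta_j-\Delta_j)^2\le C\Big(\frac1m+\frac1{f_j}+\frac1{\varepsilon^2f_j^2}\Big).\tag{2}$$

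**Lemma 3.** *The start-up rule for feature $j$ serves at most $4\ell/\gamma$ units in expectation. The other units with feature $j$ incur regret at most*
$$C\Big(m|\Delta_j|+\frac{\log n+1/\varepsilon}{|\Delta_j|}\Big).$$

For stationary arrivals, calendar time can stand in for the number of arrivals. The *calendar rule* divides time into blocks $[2^k,2^{k+1})$. It samples each of its units with probability $\gamma$ and gives sampled units a random arm. At the end of each block it adds $\mathrm{Lap}(1)$ to the sum of the scores sampled in that block. Unsampled units in the next block receive arm 1 if the result is positive, and arm 0 otherwise. In the first block they receive arm 0.

**Theorem 2.** *Algorithm 2 with the calendar rule is $(\varepsilon,0)$-private and satisfies (2) for each $j$ with $f_j\ge\log n/\varepsilon$. Under stationary arrivals,*
$$\mathcal R\le C\sum_{j:\Delta_j\ne0}\Big(m|\Delta_j|+\frac{\log n+1/\varepsilon}{|\Delta_j|}\Big).$$

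This matches Theorem 1 and answers both questions for stationary arrivals.

## 3. When Privacy Is Free: Arbitrary Arrivals

Nonstationary arrivals are harder, even under the seasonal assumption.

**Theorem 3.** *Assume (1). Every $(\varepsilon,\delta)$-private design has, on some seasonal instance in $\mathcal E(f)$,*
$$\mathcal R\ge\frac{cM}{\varepsilon}\min\big\{\log n,\ e^{c/\sqrt\varepsilon}\big\}.$$

To match this bound we need a stable start-up rule that ignores the calendar. If such a rule also ignored the rewards and were $0$-stable, its arms would be exchangeable (Ryll-Nardzewski 1957) and could not drift at all. The task is to drift as quickly as approximate stability allows.

**Remark 1.** A noisy switching time does not suffice. Suppose the first $T$ units of an infinite stream get random arms and the rest get arm 1, where $\mathbb P(T=k+i)\propto e^{-\varepsilon|i|/2}$. The event that the $k$th unit is the last original unit to get arm 0 has probability
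$$\mathbb P(T=k)\sum_{i\ge0}e^{-\varepsilon i/2}2^{-1-i}=\Theta(\varepsilon).$$
Inserting a unit just after the $k$th multiplies this probability by $1+e^{-\varepsilon/2}/2$, which exceeds $e^\varepsilon$ for $\varepsilon\le1/3$. The last phase of DP-ConSE has this form, so its privacy proof appears to need repair for small $\varepsilon$. We do not use that proof.

Our rule raises the log-odds of one arm by $\sqrt\gamma$ in each of $K$ stages of growing length. Let $g(u)=1/(1+e^{-u})$, and define
$$\eta=\sqrt\gamma,\quad K=\lceil\eta^{-1}\log(1/\gamma)\rceil,\quad N_i=\lceil\gamma^{-5}\rceil^{i+1},\quad L_i=N_i-N_{i-1},\quad\theta_i=g(i\eta).$$
Index units by their position in the stream. Write $w_k$ for the arm of the $k$th unit and $y_k=(y_k(0),y_k(1))$ for its rewards.

**Step 1: the intended drift.** Let $\vartheta_k=1/2$ for $k\le N_0$ and $\vartheta_k=\theta_K$ for $k\ge N_K$. For $1\le i\le K$ let
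$$\vartheta_k=g\big(\eta\,(i-1+(k-N_{i-1})/L_i)\big),\qquad N_{i-1}\le k\le N_i.$$
Let $\mu_i$ be the law of i.i.d. Bernoulli$(\theta_i)$ bits. Let $\rho_i$ be the product law whose $k$th parameter is $\theta_{i-1}$ before $N_{i-1}$, is $\vartheta_k$ on $[N_{i-1},N_i]$, and is $\theta_i$ afterwards. With $T_k=\sum_{l\le k}(w_l-\theta_i)$, comparing log-odds gives
$$G_i:=\frac{d\rho_i}{d\mu_i}=\exp\Big(c_i-\frac\eta{L_i}\sum_{k=N_{i-1}}^{N_i-1}T_k\Big).\tag{3}$$
The normalizing constant satisfies $c_i\le0$, by Jensen's inequality.

**Step 2: making one stage stable.** Put $A_i=2\eta N_i$. Let $\phi_i$ be the odd function with $\phi_i'(u)=\min\{1,(2-|u|/A_i)_+\}$. Define $\tilde G_i$ by (3), with $\phi_i(T_k)$ in place of $T_k$. This smooth truncation limits the cost of an insertion to $O(\eta^2)=O(\gamma)$ on every sequence.

**Step 3: keeping the costs of the stages from adding up.** Put $\tau_i=\gamma^2N_i$ and
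$$\mathrm{dev}_i=\max_{N_{i-1}\le k\le N_i}\Big|\sum_{N_{i-1}<l\le k}(w_l-\vartheta_l)\Big|,\qquad \chi_i=e^{-\gamma^2(\mathrm{dev}_i-\tau_i)_+}\,\mathbf 1\{\mathrm{dev}_i\le3\tau_i\}.$$
Define
$$H_0=g\Big(\gamma\sum_{k\le N_0}(2w_k-1)(2y_k(w_k)-1)\Big),\qquad H_i=\tilde G_i\,(\chi_iH_{i-1}+\gamma^2).\tag{4}$$
If stage $i$ looks typical, it adds only $O(\gamma^2)$ to the cost of the earlier stages. If it looks atypical, the term $\gamma^2$ dominates and erases their cost.

Expanding (4) gives $H_K\mu_K=H_0U+V$, where
$$U=\Big(\prod_{i=1}^K\tilde G_i\chi_i\Big)\mu_K,\qquad V=\gamma^2\sum_{s=1}^K\Big(\tilde G_s\prod_{i>s}\tilde G_i\chi_i\Big)\mu_K .$$
These measures do not depend on the data. Write $\|U\|,\|V\|$ for their total masses.

> **Algorithm 3: The drift rule**
>
> 1. With probability $2\|V\|/(\|U\|+2\|V\|)$, draw a sequence from $V/\|V\|$. Play it or its complement, according to a fair coin.
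> 2. Otherwise give random arms to the first $N_0$ units and compute $H_0$ from their scores. Independently draw a sequence from $U/\|U\|$. At positions $k>N_0$, play that sequence with probability $H_0$ and its complement with probability $1-H_0$. This choice is made once.

Let $\Phi(\varepsilon)=\exp\big(C\varepsilon^{-1/2}\log^2(2/\varepsilon)\big)$, with $C$ chosen so that $N_K\le\Phi(\varepsilon)$. In particular $\Phi(\varepsilon)\ge1/\varepsilon$.

**Lemma 4.** *For all $\gamma$ below an absolute constant, the drift rule is $C\gamma$-stable. On a stream with i.i.d. rewards, each unit after position $N_K$ has expected regret at most $C\gamma$.*

The start-up rule serves $O(\ell/\gamma)$ units, so those after position $N_K$ cost only $O(\log n)$ in total. This yields our main theorem.

**Theorem 4.** *For every $m\ge\ell$, Algorithm 2 with the drift rule is $(\varepsilon,0)$-private. Under arbitrary arrivals it satisfies (2) for each $j$ with $f_j\ge\log n/\varepsilon$, and*
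$$\mathcal R\le C\sum_{j:\Delta_j\neq0}\Big(m|\Delta_j|+\frac{\log n+1/\varepsilon}{|\Delta_j|}+\min\Big\{\frac{\log n}\varepsilon,\ \Phi(\varepsilon)\Big\}\Big).$$

The design needs no knowledge of the effects or the arrival laws. Under the seasonal assumption it can also tune $m$ to the unknown $f_{\min}$, using the first half of the experiment as LSS do.

**Corollary 1.** *Suppose arrivals are seasonal, all $|\Delta_j|=\Theta(1)$, $f_{\min}\ge C'\log n/\varepsilon$ and $\Phi(\varepsilon)\le\log n$. For every $\alpha\in[0,1]$ there is an $(\varepsilon,0)$-private design, not knowing $f_{\min}$, with*
$$\mathcal R\le C'M\max\{f_{\min}^{1-\alpha},\log n\},\qquad \mathrm{err}\le\frac{C'}{\max\{f_{\min}^{1-\alpha},\log n\}}.$$
*Here $C'$ depends only on the seasonal constants and the lower bound on $|\Delta_j|$.*

These are the bounds that LSS obtain without privacy. The condition $\Phi(\varepsilon)\le\log n$ holds for every fixed $\varepsilon$ once $n$ is large.

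## 4. Pareto Optimal Curve

We now combine the bounds. Regret and error are both measured in the worst case over the class.

**Theorem 5.** *Assume (1), and define $\Lambda$ as follows.*

| Class | Privacy level | $\Lambda$ |
|---|---|---|
| $\mathcal E^{\rm st}(f)$ | any $\varepsilon$ | $\log n+1/\varepsilon$ |
| $\mathcal E(f)$ | $\varepsilon\ge C(\log\log\log n)^4/(\log\log n)^2$ | $\log n$ |
| $\mathcal E(f)$ | $\varepsilon\le c/(\log\log n)^2$ | $\log n/\varepsilon$ |

*In each case the least regret of an $(\varepsilon,\delta)$-private design is $\Theta(M\Lambda)$. For every budget $R\ge CM\Lambda$, the least error among such designs with regret at most $R$ is*
$$\Theta\Big(\frac MR+\frac1f+\frac1{\varepsilon^2f^2}\Big).$$
*All constants are absolute, and the upper bounds hold with $\delta=0$.*

Up to constants, the Pareto curve is therefore $\mathrm{err}=M/R$ for
$$M\Lambda\le R\le M\min\{f,\varepsilon^2f^2\}.$$
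If this interval is empty, the curve is a single point. Privacy can shorten the curve at either end, and nonstationarity affects only the low-regret end.

## 5. Concluding Remarks

At a fixed privacy level and a long horizon, pure joint privacy costs only an absolute constant factor along the whole Pareto curve. Once $\varepsilon$ falls below about $(\log\log n)^{-2}$, hiding the arrival times multiplies the least regret by $1/\varepsilon$.

One gap remains. The exponents in Theorems 3 and 4 differ by a factor of order $\log^2(2/\varepsilon)$. In the window between the last two rows of Theorem 5, our bounds on the least regret consequently differ by up to a factor $O((\log\log n)^2)$. The constants in the drift rule are also very large, and we do not claim that it is practical.

## References

- Azize, A., Wu, Y., Honda, J., Orabona, F., Ito, S., and Basu, D. (2025). Optimal regret of Bernoulli bandits under global differential privacy. arXiv:2505.05613.
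- Balle, B., Barthe, G., and Gaboardi, M. (2018). Privacy amplification by subsampling: tight analyses via couplings and divergences. *NeurIPS*.
- Cohen, E., Lyu, X., Nelson, J., Sarlós, T., and Stemmer, U. (2024). Lower bounds for differential privacy under continual observation and online threshold queries. arXiv:2403.00028.
- Dwork, C., Naor, M., Reingold, O., Rothblum, G., and Vadhan, S. (2009). On the complexity of differentially private data release. *STOC*.
- Kearns, M., Pai, M., Roth, A., and Ullman, J. (2014). Mechanism design in large games: incentives and privacy. *ITCS*.
- Li, J., Shi, K., and Simchi-Levi, D. (2024). Privacy preserving adaptive experiment design. arXiv:2401.08224.
- Li, J., Shi, K., and Simchi-Levi, D. (2025). Beyond ATE: multi-criteria design for A/B testing. arXiv:2509.05864.
- Luu, C. Q. (2026). The price of joint differential privacy in bandits. arXiv:2612.44592.
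- Ma, W., Cai, T. T., and Wei, Y. (2026). Optimal regret–inference tradeoffs in bandits: a geometric characterization. arXiv:2612.06557.
- Ryll-Nardzewski, C. (1957). On stationary sequences of random variables and the de Finetti's equivalence. *Colloquium Mathematicum* 4.
- Sajed, T., and Sheffet, O. (2019). An optimal private stochastic-MAB algorithm based on an optimal private stopping rule. *ICML*.
- Shariff, R., and Sheffet, O. (2018). Differentially private contextual linear bandits. *NeurIPS*.
- Simchi-Levi, D., and Wang, C. (2023). Multi-armed bandit experimental design: online decision-making and adaptive inference. *AISTATS*.

## 6. Appendix

The lower bounds use two immediate consequences of Definition 1. Suppose $D,D'$ differ in $k$ records, and the event $E$ does not involve the arms of those $k$ units. Under (1) we have $\delta\le\varepsilon\le1$, so $e^\varepsilon-1+\delta\le3\varepsilon$. Changing one record at a time gives
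$$|\mathbb P_D(E)-\mathbb P_{D'}(E)|\le3k\varepsilon,\qquad \mathbb P_D(E)\le e^{k\varepsilon}\big(\mathbb P_{D'}(E)+k\delta\big).\tag{5}$$

### 6.1 Proof of Theorem 1

*Regret.* Take uniform features and Bernoulli rewards. Arm 0 has mean $1/2$, and at each feature arm 1 has mean $1/4$ or $3/4$. Fix $j$ and the means at the other features. This leaves two instances. Let $s$ be the sum, over both, of the expected number of inferior assignments at $j$.

The relative entropy from the instance with mean $1/4$ to the other is at most $s\,\mathrm{kl}(1/4,3/4)\le s$. Apply the Bretagnolle–Huber inequality to the event that more than $n/(4M)$ units with feature $j$ get arm 1. Together with Markov's and Chernoff's inequalities, it gives
$$\tfrac12e^{-s}\le 4Ms/n+e^{-n/(8M)}.$$
Since $M\le\sqrt n$, this forces $s\ge c\log n$.

Now condition on the features. By (5), the probabilities that the $k$th unit with feature $j$ gets arm 1 in the two instances differ by at most $3\varepsilon(k-1)$. Each $k\le1+1/(6\varepsilon)$ thus contributes at least $1/2$ to $s$. All these units arrive with probability at least $1/2$, so $s\ge c/\varepsilon$. Summing over $j$ and averaging over the $2^M$ instances proves the first bound.

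*Error.* Start from Bernoulli means $(3/4,1/4)$ at every feature, and raise the mean of arm 1 at one feature by $h\le1/4$. If the two laws of $\hat\Delta$ are within $1/2$ in total variation, Le Cam's method gives $\overline{\mathrm{err}}\ge h^2/16$.

Suppose the perturbed arm is used at most $T$ times in expectation in the first instance, where $T\ge1$. The relative entropy is then at most $6Th^2$, so Pinsker's inequality allows $h=1/(4\sqrt T)$. With uniform features, some feature admits $T=\max\{1,2\bar{\mathcal R}/M\}$. If instead the perturbed feature has probability $f/n$ and the others are equally likely, we may take $T=f$.

In this last pair of instances, the datasets can be coupled to differ in $fh$ records on average. By (5) we may therefore also take $h=1/(6\varepsilon f)$. The three choices of $h$ give the three terms. ∎

### 6.2 Proof of Lemma 1

Adding one enrolled unit to Trial$(m,b)$ changes $Z$ and every running count by at most 1. Shift $\zeta$ by 1, the comparison noise of the closing period by 2, and the two output noises by at most 1 each. This maps a run on either input to a run on the other with the same output. The output density therefore changes by a factor $e^{\pm5/b}$.

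Fix $t$. We compare a dataset with the one in which period $t$ passes without an arrival. Condition on $\xi_s$ and the trial coin of every unit $s\ne t$. Let $v$ consist of all trial outputs and all start-up arms except that of unit $t$. Then $(a_{-t},\hat\Delta)$ is a function of $v$, and this function is the same for both datasets.

The value $v$ determines when each trial is open and where every other unit is sent. Trials and start-up rules use independent randomness. By induction on time, the design produces $v$ exactly when each of these components, given the inputs that $v$ prescribes, produces its part of $v$. Hence, given $\xi_t$ and the coin of unit $t$, the density of $v$ is a product over components.

Unit $t$ affects at most one factor of this product:

- It enters an open trial of scale $b$ with probability $\gamma b$. It then multiplies the density by a number within $e^{5/b}-1\le e^5/b$ of 1. At most two trials are open for its feature.
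- If it enters the start-up stream, it multiplies the density by $e^{\pm C\gamma}$.
- If it receives the leader, it has no effect.

After averaging over $\xi_t$ and the coin, the density ratio lies in $[1-C\gamma,1+C\gamma]$. For small $c_0$ this is $e^{\pm\varepsilon/2}$. Comparing two records through the empty period proves the lemma. ∎

### 6.3 Proofs of Lemmas 2 and 3 and Theorem 2

Call a run of Trial$(m,b)$ *regular* if all its Laplace variables are at most $b\ell/4\le m/4$ in absolute value. This fails with probability at most $(n+3)n^{-4}\le2n^{-3}$. A regular run has $Q\le3m$, and it has $Q\ge m$ if it closes before period $n$.

Given the history at its opening, a trial therefore has $\mathbb EQ\le4m$. Each arrival of the feature is enrolled with probability $\gamma b$, so
$$\mathbb E[\text{arrivals of the feature while the trial is open}]\le\frac{4m}{\gamma b}.\tag{6}$$
Closing does not depend on the scores. Given the enrollment times and the noise, the scores are thus i.i.d. with mean $\Delta:=\Delta_j$.

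**Lemma 2.** For $Q\ge1$, considering separately whether $|\tilde Q-Q|\le Q/2$ gives
$$|\hat\Delta_j-\Delta|\le4\big(|\tilde Z-Q\Delta|+|\tilde Q-Q|\big)/Q .$$
So the mean squared error given $Q$ is at most $C(1/Q+b^2/Q^2)$.

Put $q=\gamma b$. Let $B$ count all units with feature $j$ and $\xi_t<q$. In a regular run $Q\ge\min\{m,B\}$. Also $\mathbb P(B<qf_j/2)\le e^{-qf_j/8}\le8/(qf_j)$. The squared error never exceeds 4, so
$$\mathbb E(\hat\Delta_j-\Delta)^2\le C\Big(\frac1m+\frac{b^2}{m^2}+\frac1{qf_j}+\frac1{\gamma^2f_j^2}+\frac1{n^3}\Big).$$
Here $b^2\le m$ and $n^{-3}\le1/f_j$. Finally, since $f_j\ge\log n/\varepsilon$,
$$\frac1{qf_j}=\frac1{\gamma f_j}\max\Big\{\varepsilon,\frac1{\sqrt m},\frac\ell m\Big\}\le C\Big(\frac1{f_j}+\frac1m+\frac1{\varepsilon^2f_j^2}\Big).\qquad∎$$

**Lemma 3.** The start-up rule operates only while learning trial 0 is open, so the first claim follows from (6). The estimation trial costs at most $4m|\Delta|$.

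There are at most $n$ learning trials. By Hoeffding's inequality, with probability at least $1-3n^{-2}$ all of them are regular and satisfy $|\tilde Z-Q\Delta|\le3\sqrt{m_k\ell}$. The complementary event costs at most $3/n$.

On the good event, learning can stop only with the correct leader, and it stops no later than the first $k$ with $m_k>36\ell/\Delta^2$. Units enrolled in learning trials therefore cost at most $C\ell/|\Delta|$.

It remains to count units that follow a wrong leader. The probability that trial $k$ ends with $Q\ge m_k$ and a wrong leader is at most
$$e^{-m_k\Delta^2/8}+e^{-m_k|\Delta|/2}\le2e^{-m_k\Delta^2/8}.$$
On the good event, such a leader is used only while trial $k+1$ is open. By (6), the cost is at most
$$\sum_{k\ge0}|\Delta|\,\frac{4m_{k+1}}{\gamma}\cdot2e^{-m_k\Delta^2/8}\le\frac C{\gamma|\Delta|},$$
because the $m_k$ grow geometrically. ∎

**Theorem 2.** Under the calendar rule, an inserted unit is sampled with probability $\gamma$, and it then changes one sum by at most 1. Given the coins of the other units, the density of the noisy sums changes by a factor in $[1-\gamma,1+2\gamma]$. The rule is therefore $C\gamma$-stable. By Lemmas 1–3, only its regret remains to be bounded.

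Sampled units cost at most $4\ell$, and the first block costs at most 1. Condition on the features, the $\xi_t$ and the trial noise. This fixes the start-up stream. Let $s_k$ count the units in block $k$ with feature $j$ and $\xi_t\in[1/3,2/3]$. If the stream reaches block $k+1$, it contains all of these units.

A sampled score satisfies $\mathbb Ee^{-\Delta z/2}\le e^{-3\Delta^2/8}\le1-\Delta^2/4$, and $\mathbb Ee^{-\Delta\,\mathrm{Lap}(1)/2}\le4/3$. By Markov's inequality, the arm used in block $k+1$ is then wrong with conditional probability at most $\frac43e^{-\gamma s_k\Delta^2/4}$.

Let $p=P_1(j)$. The count $s_k$ is Binomial$(2^k,p/3)$ and is independent of the arrivals in block $k+1$. The remaining regret is thus at most
$$\sum_{k\ge0}|\Delta|\,p2^{k+1}\cdot\tfrac43e^{-\gamma p2^k\Delta^2/24}\le\frac{C}{\gamma|\Delta|}.\qquad∎$$

### 6.4 Proof of Theorem 3

If $\varepsilon$ exceeds a small absolute constant, the claim follows from Theorem 1, since stationary instances are seasonal. So let $\varepsilon$ be small. Choose

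- $d$, the largest power of two at most $\min\{\frac1{10}\log n,\ 2^{1/(450\sqrt\varepsilon)}\}$;
- $d_0$, the largest power of two at most $\min\{d,1/(50\varepsilon)\}$;
- $h=\lfloor1/(1000\varepsilon)\rfloor$.

We may assume that $d$ exceeds any given absolute constant. Put $d_s=2^sd_0$, and define $s^*$ by $d_{s^*}=d$.

**The instance.** Give each feature $j<M$ its own window of $(2^d-1)h$ periods in the first quarter of the horizon. By (1), these windows fit. All periods in that quarter not assigned below have feature $M$. The second quarter cycles through the features, and the second half repeats the first. A leftover period, if any, has feature $M$. The instance is then seasonal, with $f_{\min}\ge n/(4M)$.

The better arm always pays 1 and the other pays 0. For $j<M$ the effect is an independent uniform sign $\omega_j$, and $\Delta_M=1$. The windows are filled independently, as follows.

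Divide the window into blocks of $h$ periods, and identify the blocks with the nodes of a complete binary search tree with $d$ levels. Follow a path from the root, using independent uniform signs $\sigma_1,\dots,\sigma_d$. If $\sigma_i=+1$, call level $i$ *late* and continue to the left child. If $\sigma_i=-1$, call it *early* and continue to the right child. The last sign only labels its level. Every early block on the path precedes every late one.

In the path's block at level $i$, choose a uniform period $t_i$, called a *probe*. Independently choose a uniformly random chain $J_0\subset\dots\subset J_{s^*}=[d]$ with $|J_s|=d_s$. Let $D_s$ be the dataset that has feature $j$

- in every period of every late block on the path, and
- at the early probes $t_i$ with $i\in J_s$.

The instance uses $D_0$ in each window.

Fix $j$, and let $\mathcal B$ be the expected number of inferior assignments to feature $j$ in its window. We show that $\mathcal B>dh/100$. Summing over $j<M$ and fixing a realization of the instance then proves the theorem.

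Suppose that $\mathcal B\le dh/100$. Below, only window $j$ is modified, and probabilities include the random construction. Put
$$Y_i=\omega_j\sigma_i(2a_{t_i}-1),\qquad \bar Y_s=\frac1{d_s}\sum_{i\in J_s}Y_i .$$

**Step 1: under $D_0$, late probes are treated better than early probes.** An early probe in $J_0$ is preceded by at most $d_0$ units with feature $j$. If these are replaced by units with feature $M$, its arm is independent of $\omega_j$. By (5), the conditional mean of its $Y_i$ is at least $-6\varepsilon d_0\ge-0.12$. Early probes therefore contribute at least $-0.06$ to $\mathbb E\bar Y_0$.

Now condition on $\sigma$, the dataset and the run. The late part of $J_0$ is still a uniform subset of the late levels, and the late probes are still uniform in their blocks. Except with probability $e^{-d/8}$, there are at least $d/4$ late levels. In that case, each period of a late block is a probe indexed by $J_0$ with probability at most $4d_0/(dh)$. Hence
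$$\mathbb E_{D_0}\bar Y_0\ge\frac12-2\Big(\frac{4\mathcal B}{dh}+e^{-d/8}\Big)-0.06\ge\frac13 .$$
Since $\bar Y_0\le1$, it follows that $\mathbb P_{D_0}(\bar Y_0\ge1/6)\ge1/5$.

**Step 2: doubling the number of probes.** Let
$$u_s=\tfrac16-30s\sqrt\varepsilon,\qquad p_s=\mathbb P_{D_s}(\bar Y_s\ge u_s).$$
Since $s^*\le\log_2d\le1/(450\sqrt\varepsilon)$, we have $u_{s^*}\ge1/10$.

The datasets $D_s$ and $D_{s+1}$ differ in at most $d_s$ records, and none of these is a probe indexed by $J_s$. By (5),
$$\mathbb P_{D_{s+1}}(\bar Y_s\ge u_s)\ge e^{-\varepsilon d_s}p_s-d\delta .$$
Given $J_{s+1}$ and the values $Y_i$ produced under $D_{s+1}$, the set $J_s$ is a uniform half of $J_{s+1}$. Hoeffding's inequality for sampling without replacement gives
$$\mathbb P_{D_{s+1}}(\bar Y_s-\bar Y_{s+1}\ge30\sqrt\varepsilon)\le e^{-450\varepsilon d_s}.$$
As $d\delta\le e^{-d}\le e^{-400\varepsilon d_s}$, we obtain
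$$p_{s+1}\ge e^{-\varepsilon d_s}p_s-2e^{-400\varepsilon d_s}.$$

If $s^*\ge1$, then $\varepsilon d_0>1/100$, so $p_0\ge1/5\ge e^{-200\varepsilon d_0}$. For $x\ge1/100$ we have $e^{-201x}-2e^{-400x}\ge e^{-400x}$. Induction now gives $p_s\ge e^{-200\varepsilon d_s}$ for all $s$. Whether or not $s^*=0$, we conclude that
$$\mathbb P_{D_{s^*}}(\bar Y_{s^*}\ge1/10)\ge\tfrac15e^{-200\varepsilon d}.\tag{7}$$

**Step 3: the probes cannot predict the path.** Let $S_k$ be the dataset whose window has feature $j$ only at $t_1,\dots,t_k$. Fix $v\in\{\pm1\}^d$, and put $q_k=\mathbb P_{S_k}(Y_i=v_i\text{ for all }i\le k)$.

The sign $\sigma_k$ is independent of $t_1,\dots,t_k$, of the earlier signs, and of the run on $S_k$. Averaging over it and then removing the unit at $t_k$ gives
$$q_k=\tfrac12\,\mathbb P_{S_k}(Y_i=v_i\text{ for all }i<k)\le\tfrac12(e^\varepsilon q_{k-1}+\delta).$$
Thus $q_d\le e^{\varepsilon d}2^{-d}+d\delta$.

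At most $2^de^{-d/200}$ vectors $v$ have average at least $1/10$. The datasets $D_{s^*}$ and $S_d$ differ in at most $dh$ records, none of them a probe. By (5) and (1),
$$\mathbb P_{D_{s^*}}(\bar Y_{s^*}\ge1/10)\le e^{\varepsilon dh}\big(e^{\varepsilon d-d/200}+2^dd\delta+dh\delta\big)\le2e^{\varepsilon d-d/250}.$$
For small $\varepsilon$ and large $d$, this contradicts (7). ∎

### 6.5 Proof of Lemma 4

Throughout, $\gamma$ is small enough that $K\le1/\gamma$, $L_i\ge N_i/2$, and the numerical inequalities below hold.

**Preliminary bounds.** If $\mathrm{dev}_i\le3\tau_i$, then for $N_{i-1}\le k\le N_i$,
$$|T_k|\le N_{i-1}+3\tau_i+\eta L_i/4\le A_i .$$
Since $\phi_i$ is the identity on $[-A_i,A_i]$,
$$\tilde G_i=G_i\quad\text{on }\{\mathrm{dev}_i\le3\tau_i\}.\tag{8}$$
From $|\phi_i|\le2A_i$ and $c_i\le0$ we get $\tilde G_i\le e^{4\gamma N_i}$. By induction, $H_i\le e^{N_i}$, and $H_i$ depends only on the first $N_i$ units.

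By Hoeffding's maximal inequality,
$$\mu_i(\tilde G_i\ne G_i)\le\mu_i\big(\max_{k\le N_i}|T_k|>A_i\big)\le2e^{-8\gamma N_i}.$$
Therefore $\int\tilde G_i\,d\mu_i\le3$.

**The law of the rule.** The probability measure $(\prod_{i>s}G_i)\mu_K$ agrees with $\mu_s$ on the first $N_s$ coordinates. By (8), this gives $\|V\|\le3K\gamma^2\le3\gamma$.

Also by (8), $U$ is the product law with parameters $(\vartheta_k)$, weighted by $\prod_i\chi_i$. This weight involves only positions in $(N_0,N_K]$. So under $U/\|U\|$ the first $N_0$ bits are fair coins independent of the rest, and the bits after $N_K$ are Bernoulli$(\theta_K)$. The maximal inequality gives
$$\|U\|\ge1-\sum_{i=1}^K2e^{-2\gamma^4N_i}\ge\tfrac12.$$

Let $\bar w$ be the complement of $w$, and let $\bar y$ exchange the two rewards of every unit. Then $H_0(\bar w,\bar y)=1-H_0(w,y)$. Hence, on a stream of length at least $N_K$, Algorithm 3 outputs $w$ with probability
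$$\frac{\mu_K(w)H_K(w,y)+\mu_K(\bar w)H_K(\bar w,\bar y)}{\|U\|+2\|V\|}.\tag{9}$$
The laws on shorter streams are marginals of these, so it suffices to treat long streams.

**Stability.** Fix $(w,y)$, a position $p$ and a new reward pair. Let $(w',y')$ result from inserting that pair, with arm $\beta$, at position $p$. Define
$$\mathcal I_iH=\mathbb E_{\beta\sim\mathrm{Ber}(\theta_i)}H(w',y').$$
We claim that, for a large absolute constant $C_1$,
$$\mathcal I_iH_i=e^{\pm C_1(\gamma+i\gamma^2)}H_i(w,y),\qquad 0\le i\le K.\tag{10}$$
We have $\sum_\beta\mu_K(w')H_K(w',y')=\mu_K(w)\,\mathcal I_KH_K$. Applying (10) with $i=K$ to both terms of (9) therefore proves $2C_1\gamma$-stability.

For $i=0$, insertion changes the sum in $H_0$ by at most 2, and $\log g$ is 1-Lipschitz. So (10) holds. For the induction step we need three facts.

*(a) For every $w$, $\mathcal I_i\tilde G_i=e^{\pm C\gamma}\tilde G_i(w)$.*

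For $k<p$ the sum $T_k$ is unchanged. For $k\ge p$ we have $T_k(w')=T_{k-1}(w)+\beta-\theta_i$. As $\phi_i'$ is $(1/A_i)$-Lipschitz,
$$\phi_i(T_k(w'))=\phi_i(T_{k-1}(w))+\phi_i'(T_{k-1}(w))(\beta-\theta_i)+O(1/A_i).$$
The differences $\phi_i(T_{k-1}(w))-\phi_i(T_k(w))$ telescope to at most $4A_i$ in absolute value. Hence
$$\log\frac{\tilde G_i(w')}{\tilde G_i(w)}=-u(\beta-\theta_i)+O\Big(\frac{\eta A_i}{L_i}+\frac\eta{A_i}\Big)=-u(\beta-\theta_i)+O(\gamma),$$
where $u\in[0,\eta]$ does not depend on $\beta$. By Jensen's inequality and Hoeffding's lemma, $1\le\mathbb Ee^{-u(\beta-\theta_i)}\le e^{\gamma/8}$. This proves (a).

*(b) Let $\rho_{i,p}$ be the $p$th parameter of $\rho_i$. If $\mathrm{dev}_i(w)\le3\tau_i$, then*
$$\mathrm{Ber}_{\theta_i}(\beta)\,G_i(w')=e^{\pm C\gamma^2}\,\mathrm{Ber}_{\rho_{i,p}}(\beta)\,G_i(w).$$

Insertion moves bit $k\ge p$ to position $k+1$. Under $\rho_i$, this raises its log-odds by $\eta/L_i$ if $N_{i-1}\le k<N_i$, and leaves them unchanged otherwise. Thus
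$$\log\frac{\rho_i(w')}{\mathrm{Ber}_{\rho_{i,p}}(\beta)\,\rho_i(w)}=\sum_{k=\max\{p,N_{i-1}\}}^{N_i-1}\Big[\frac\eta{L_i}(w_k-\vartheta_k)+O\Big(\frac{\eta^2}{L_i^2}\Big)\Big].$$
The absolute value is at most $\eta(6\tau_i+C)/L_i\le C\gamma^2$. Since $\rho_i=G_i\mu_i$, this proves (b).

*(c) $|\mathrm{dev}_i(w')-\mathrm{dev}_i(w)|\le1$.*

Indeed, insertion changes the number of ones in any fixed interval of positions by at most 1.

Now assume (10) for $i-1$.

*Case 1: $\mathrm{dev}_i(w)\le2\tau_i+1$.* By (c), both $w$ and $w'$ have deviation at most $3\tau_i$, and $\chi_i(w')=e^{\pm\gamma^2}\chi_i(w)$. By (8) and (b),
$$\mathcal I_i(\tilde G_i\chi_iH_{i-1})=e^{\pm C\gamma^2}\,\tilde G_i(w)\chi_i(w)\ \mathbb E_{\beta\sim\mathrm{Ber}(\rho_{i,p})}H_{i-1}(w',y').$$
If $p\le N_{i-1}$, then $\rho_{i,p}=\theta_{i-1}$, so the last expectation is $\mathcal I_{i-1}H_{i-1}$. If $p>N_{i-1}$, it equals $H_{i-1}(w,y)$. Either way, the summand $\tilde G_i\chi_iH_{i-1}$ of $H_i$ obeys the bound in (10). The other summand, $\gamma^2\tilde G_i$, obeys it by (a). Hence so does their sum.

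*Case 2: $\mathrm{dev}_i(w)>2\tau_i+1$.* By (c), at $w$ and at both choices of $w'$,
$$\chi_iH_{i-1}\le e^{-\gamma^4N_i+N_{i-1}}\le e^{-N_{i-1}}\le\gamma^4 .$$
At all three sequences we thus have $H_i=e^{\pm\gamma^2}\gamma^2\tilde G_i$, and (10) follows from (a).

**Regret.** The first branch of Algorithm 3 has probability at most $4\|V\|\le12\gamma$. In the second branch, Hoeffding's inequality shows that the drift goes toward the inferior arm with probability at most $e^{-N_0\Delta^2/8}+e^{-\gamma N_0|\Delta|/2}$. Multiplied by $|\Delta|$, this is at most
$$C\big(N_0^{-1/2}+(\gamma N_0)^{-1}\big)\le C\gamma .$$
If the direction is correct, a unit after position $N_K$ gets the inferior arm with probability $1-\theta_K\le e^{-K\eta}\le\gamma$. ∎

### 6.6 Proofs of Theorem 4, Corollary 1 and Theorem 5

**Theorem 4.** Privacy follows from Lemmas 1 and 4, and the error bound is Lemma 2.

The start-up stream for feature $j$ is determined by the features, the $\xi_t$ and the trial noise. Given these, its rewards are i.i.d., and the randomness of the drift rule is fresh. Let $W$ be the length of the stream, so that $\mathbb EW\le4\ell/\gamma$. By Lemma 4, the regret on the stream is at most
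$$\mathbb E\big[\min\{W,N_K\}+C\gamma W\big]\le\min\{4\ell/\gamma,\Phi(\varepsilon)\}+C\ell .$$
Add the bound of Lemma 3 and sum over $j$. ∎

**Corollary 1.** Constants here may depend on those in the hypotheses. At the end of period $\lfloor n/2\rfloor$, compute
$$\hat f=\min_j\#\{t\le n/2:x_t=j\}+\mathrm{Lap}(1/\gamma).$$
Open the estimation trials only then, with $m=\max\{\ell,\hat f_+^{\,1-\alpha}\}$. In the proof of Lemma 1, include $\hat f$ in $v$. This adds one factor $e^{\pm\gamma}$, which a smaller $c_0$ absorbs.

We have $\mathbb E\hat f_+\le f_{\min}+1/\gamma\le Cf_{\min}$. Jensen's inequality gives $\mathbb Em\le\ell+Cf_{\min}^{1-\alpha}$. Since $1/\varepsilon\le\Phi(\varepsilon)\le\log n$, the regret bound follows as in Theorem 4.

For $C'$ large, the seasonal assumption, Chernoff's inequality and the Laplace tail give $\hat f\ge cf_{\min}$ with probability at least $1-1/n$. Each feature also has at least $cf_{\min}\ge\log n/\varepsilon$ expected arrivals in the second half. Apply Lemma 2 conditionally on the first half. Because $\varepsilon^2f_{\min}\ge\varepsilon\log n\ge1$, the last two terms of (2) are $O(1/f_{\min})$. The error bound follows. ∎

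**Theorem 5.** In the second row, $\Phi(\varepsilon)\le\log n$. In the third row, the quantity $e^{c/\sqrt\varepsilon}$ of Theorem 3 is at least $\log n$. The lower bounds now follow from Theorems 1 and 3, since $\mathcal E^{\rm st}(f)\subset\mathcal E(f)$. For the upper bounds, take $m=cR/M$ in Theorem 2 for the first row, and in Theorem 4 for the other two. ∎
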